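# How Improper Must a Robust Predictor Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parametric model is misspecified, predicting from inside it can force regret of order $\sqrt n$, while mixtures over the model achieve $d\log n$. We determine, up to logarithmic factors, how far outside the model one must go. For every exponential family regression we give a deterministic strategy that meets the regret bound of Vovk's Aggregating Algorithm to within one nat. Its total variation distance from the model, summed over all $n$ rounds, is $O(d\log^2 n)$, with only logarithmic dependence on the problem radii. If no single prediction may be farther than $\rho$ from the model, regret $O(d\log n/\sqrt\rho)$ is attainable. Both results are tight up to logarithms for logistic regression, where we obtain the minimax risk jointly in $\rho$ and the level of misspecification. We also show that logistic predictors mixed with a fair coin have minimax regret $n^{1/3}$ up to logarithms. For general models, the required total distance grows to $\sqrt{dn}$ and the constrained regret to $d/\rho$, even when the loss is smooth and convex in the parameter.

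## 1 Introduction

Suppose that we must forecast an outcome $y$ from covariates $x$ using a model $\{p_\theta(y\mid x)\}_{\theta\in\Theta}$ that we do not fully believe. A *proper* forecaster reports a member of the model, and an *improper* one may report anything. Marsden, Duchi and Valiant [18] show that proper forecasters can lose their fast rates under a small perturbation of the data distribution, whereas Vovk's Aggregating Algorithm [21], which mixes over the model, does not. They also prove that in regular problems this mixture converges in total variation to a single $p_\theta$. They interpret this to mean that a little averaging buys the robustness.

That convergence holds for one fixed distribution at a time. It does not cover the problems that defeat proper learners, which change with $n$. We ask how much improperness robustness requires, in finite samples and in the worst case.

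We study the following game. In round $t$, using only the past, a player announces a conditional distribution $\hat p_t$ and a parameter $\theta_t\in\Theta$. Nature then reveals $(x_t,y_t)$, and the player pays $L(\hat p_t(\cdot\mid x_t),y_t)$. Unless we say otherwise, $L(p,y)=-\log p(y)$. The *improperness* of the play at $x$ is
$$\tau_t(x)=\|\hat p_t(\cdot\mid x)-p_{\theta_t}(\cdot\mid x)\|_{\rm TV}.$$
The parameter $\theta_t$ must not depend on $x_t$, since otherwise almost any forecast of a binary label would count as proper. With $L_n(\theta)=\sum_{t\le n}L(p_\theta(\cdot\mid x_t),y_t)$, the regret and total improperness are
$$\mathrm{Reg}_n=\sum_{t=1}^nL(\hat p_t(\cdot\mid x_t),y_t)-\inf_{\theta\in\Theta}L_n(\theta),\qquad \mathrm{Imp}_n=\sum_{t=1}^n\tau_t(x_t).$$

In the stochastic variant, a possibly randomized estimator maps $n$ independent draws from $P$ to a pair $(\hat p,\hat\theta)$, with improperness $\tau(x)$ defined in the same way. Its *mean improperness* is $\mathbb E[\tau(X)]$ for a fresh $X$, and its excess risk is
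$$\mathrm{Risk}^\Theta_P(\hat p)=\mathbb E_P[L(\hat p(\cdot\mid X),Y)]-\inf_{\theta\in\Theta}\mathbb E_P[L(p_\theta(\cdot\mid X),Y)].$$
Returning the play of a uniformly random round turns a strategy into an estimator with expected excess risk at most $\mathbb E[\mathrm{Reg}_n]/n$ and mean improperness $\mathbb E[\mathrm{Imp}_n]/n$. We therefore prove upper bounds for arbitrary sequences and lower bounds for i.i.d. data.

Let $\mathcal P_\gamma$ consist of the distributions within total variation distance $\gamma$ of a joint law whose conditional belongs to the model. We use the minimax risk of [18], with a new scale of playable sets.

**Definition 1.** For $\rho\in[0,1]$, let $\Gamma_\rho$ be the set of conditional distributions $p$ such that $\sup_x\|p(\cdot\mid x)-p_\theta(\cdot\mid x)\|_{\rm TV}\le\rho$ for some $\theta\in\Theta$. The minimax risk at improperness $\rho$ and misspecification $\gamma$ is
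$$\mathfrak M_n(\Theta,\Gamma_\rho,\gamma)=\inf_{\hat p\in\Gamma_\rho}\ \sup_{P\in\mathcal P_\gamma}\mathbb E[\mathrm{Risk}^\Theta_P(\hat p)].$$

Thus $\rho=0$ is proper learning and $\rho=1$ is unrestricted. Table 1 summarizes our results. Each entry is an upper bound for the whole class of models and a lower bound for a member of it.

| | Exponential family regression | General models |
|---|---|---|
| Excess risk of the best estimator in $\Gamma_\rho$ | $d/(n\sqrt\rho)$, for $\rho\gtrsim d/n$ | $d/(n\rho)$, for $\rho\gtrsim\sqrt{d/n}$ |
| Mean improperness needed for excess risk $d/n$ | $d/n$ | $\sqrt{d/n}$ |

*Table 1. Rates for $d$-parameter models at fixed $\gamma>0$, up to logarithmic factors.*

The first column is our main result. In logistic regression with large radii, a player who may move a small multiple of $d$ units of probability during the entire game suffers regret of order $\sqrt{dn}$, up to logarithms. A player who may move $d\log^2n$ units can match the Aggregating Algorithm's bound. The Aggregating Algorithm itself may move $\Omega(n)$ units.

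The upper bounds in this column come from one inequality, Proposition 1. At learning rate $\eta$, Vovk's analysis accepts any forecast that dominates a certain sub-probability density. We show that for exponential families one such forecast lies within $O(\eta^2)$ of the model at the posterior mean. Each unit of probability that it moves also earns a credit of order $1/\eta$ in loss, which pays for lowering $\eta$ further.

### 1.1 Related Work

Hazan, Koren and Levy [13] proved polynomial lower bounds for proper logistic regression. Marsden et al. [18] extended them to small $\gamma$ and to other models and losses. Kakade and Ng [15] and Foster et al. [5] obtain logarithmic regret with mixtures. Later work reduces the cost of computation [4, 14, 19] or removes assumptions on norms [20]. These results treat properness as all or nothing. To our knowledge, no tradeoff between regret and distance from the model was known in this setting.

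The closest predecessors are Grünwald and Kotłowski [11] and Kotłowski, Grünwald and de Rooij [16]. For exponential families without covariates, they show that a "flattening" of order $1/t$ restores the optimal leading constant of the maximum likelihood plug-in. The idea that a slight departure from an exponential family can repair it is theirs. Their analysis confines the estimates to a fixed compact set, where the plug-in already has logarithmic regret, and its constants depend on that set. We allow arbitrary covariates and need no lower bound on curvature, so we cover the regime in which proper regret is polynomial.

In model selection aggregation, mixtures of two predictors suffice for fast rates [1, 6]. This limits the number of components but not the distance from the class. Høgsgaard, Rebeschini and Wegel [12] recently proved that exponential weights at high temperature are optimal in expectation, again with unrestricted improperness.

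We borrow three tools. Decreasing a learning rate according to an observed gap follows AdaHedge [3] and the Safe Bayesian [10]. That tempering yields a Hellinger-type negative term is familiar from Zhang [22]. Gilad-Bachrach, Navot and Tishby [7] used a centroid inequality for log-concave measures to compare a posterior mean classifier with the Bayes vote. Our logistic lower bound adds to the constructions of [13, 18] examples that prevent a nearly proper player from exploiting distant parameters.

Throughout, $c$ and $C$ are positive numerical constants that may change between occurrences, $a_\pm=\max\{\pm a,0\}$, and $\sigma(t)=1/(1+e^{-t})$.

## 2 Instability of Nearly Proper Prediction

We first identify amounts of improperness that do not suffice for robustness.

### 2.1 Main lower bound

By *logistic regression* we mean $p_\theta(y\mid x)=\sigma(y\theta^Tx)$ with $y\in\{\pm1\}$, $\|x\|\le R$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. We prove the following in Appendix A.1.

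**Theorem 1.** *There are numerical constants $c,T_0>0$ such that the following holds for logistic regression with $d\ge2$, $T\ge T_0$, $BR\ge10T\sqrt d$ and $\gamma\in(0,1]$. An estimator satisfies*
$$\sup_{P\in\mathcal P_\gamma}\mathbb E[\mathrm{Risk}^\Theta_P(\hat p)]\ge c\,\frac{de^T}{n}$$
*in each of these cases:*

1. *$\gamma n\ge2dT^3e^{2T}$, and $\sup_x\tau(x)\le e^{-2T}/800$ always.*
2. *$\gamma n\ge2dT^3e^{2T}$, and the mean improperness is at most $cd/n$ for all $P\in\mathcal P_\gamma$.*
3. *$\gamma n\ge de^{3T}$, and $\hat p=(1-\hat\epsilon)p_{\hat\theta}+\hat\epsilon/2$ for some data-dependent $\hat\epsilon\in[0,1]$.*

Take $T$ as large as the conditions allow. When $BR\gtrsim\sqrt d\log n$, the three cases give lower bounds of order
$$\min\Big\{\frac d{n\sqrt\rho},\sqrt{\frac{\gamma d}{n\log^3n}}\Big\},\qquad \sqrt{\frac{\gamma d}{n\log^3n}},\qquad \gamma^{1/3}\Big(\frac dn\Big)^{2/3},$$
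provided the resulting $T$ is at least $T_0$.

To see where $\sqrt\rho$ comes from, suppose that nature repeatedly produces labels to which the model assigns probability $e^{-T}$. The loss then has unit slope and curvature $e^{-T}$. A proper player who sees $e^{2T}$ such labels loses about $e^{-T}$ on each. Adding probability $\rho$ to such a label gains about $\rho e^T$, which compensates only when $\rho\gtrsim e^{-2T}$.

### 2.2 Scoring rules and general models

Outside exponential families with the log loss, the loss can be flat or non-convex even where all probabilities are bounded below. Improperness then buys less. We consider two such problems.

**Example 1** (A convex loss outside exponential families). Let $\mathcal Y=\{-1,0,1\}$, let $\|x\|_1\le1$, and let $\Theta$ be $[-1,1]^d$ or $\{\pm1\}^d$. Use the log loss with
$$p_\theta(\pm1\mid x)=\tfrac14e^{\pm\theta^Tx},\qquad p_\theta(0\mid x)=1-\tfrac12\cosh(\theta^Tx).$$
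For every $y$, the loss is a smooth convex function of $\theta^Tx$.

**Example 2** (The Brier score). Take logistic regression with $L(p,y)=\frac12(1-p(y))^2$ and $BR\ge C\sqrt d$, where $C$ is a large enough numerical constant.

**Theorem 2.** *In Examples 1 and 2, let $\gamma\in(0,1]$ satisfy $\gamma n\ge d$. For all $\rho\in[0,c]$,*
$$\mathfrak M_n(\Theta,\Gamma_\rho,\gamma)\ge c\min\Big\{\frac d{n\rho},\sqrt{\frac{\gamma d}n}\Big\}.$$
*Moreover, an estimator whose mean improperness is at most $c\sqrt{\gamma d/n}$ throughout $\mathcal P_\gamma$ has expected excess risk at least $c\sqrt{\gamma d/n}$ for some $P\in\mathcal P_\gamma$.*

The proof is in Appendix A.2. At $\rho=0$, Example 2 raises the $n^{-3/4}$ lower bound of [18] for this score to $n^{-1/2}$.

## 3 Robustness via Nearly Proper Learning

An *exponential family regression* has densities
$$p_\theta(y\mid x)=\exp\big(\theta^T\phi(x,y)-A(\theta,x)\big)\tag{1}$$
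with respect to a measure $\nu$ on $\mathcal Y$. We take $\Theta\subset\mathbb R^d$ compact and convex, with $A(\cdot,x)$ finite on a neighborhood of $\Theta$. The set $\mathcal Y$ and the features $\phi$ are arbitrary. We call a distribution log-concave if it has a log-concave density on the affine hull of its support.

Fix $x$ and suppress it. For a distribution $\pi$ on $\Theta$ and $\eta\in(0,1]$, define
$$M_\eta(y)=\big(\mathbb E_\pi[p_\theta(y)^\eta]\big)^{1/\eta},\qquad G=\int\mathrm{Var}_\pi\big(\sqrt{p_\theta(y)}\big)\,d\nu(y)=1-\int M_{1/2}\,d\nu.\tag{2}$$
The function $M_\eta$ is Vovk's generalized prediction, and $G\in[0,1]$ measures disagreement within $\pi$. The following inequality is the core of the paper.

**Proposition 1.** *In the model (1), let $\pi$ be log-concave with mean $\bar\theta$, let $\eta\in(0,1]$, and set $f=e^{(1-\eta)G/4}M_\eta$. Then*
$$\int f\,d\nu\le1\qquad\text{and}\qquad\int(f-p_{\bar\theta})_+\,d\nu\le C\eta\min\{G,\eta\}.$$

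The constant does not depend on the family, the dimension or the radii. The proposition suggests playing the density nearest to $p_{\bar\theta}$ among those that dominate $f$.

> **Algorithm 1** (Nearly proper aggregation).
>
> Input: a log-concave prior $\pi_0$ on $\Theta$, and numbers $K\ge1$ and $\beta>0$. Set $\eta_1=1/(1+\beta)$.
>
> For $t=1,\dots,n$:
>
> 1. Let $d\pi_t\propto e^{-\eta_tL_{t-1}(\theta)}d\pi_0$, and let $\theta_t$ be the mean of $\pi_t$.
> 2. For each $x$, form $G_t(x)$ and $f_t(\cdot\mid x)$ from $(\pi_t,\eta_t)$ as in Proposition 1.
> 3. Play $\hat p_t=f_t+\kappa_t(x)(p_{\theta_t}-f_t)_+$, where $\kappa_t(x)\in[0,1]$ makes this a probability density.
> 4. Observe $(x_t,y_t)$ and set $\dfrac1{\eta_{t+1}}=\dfrac1{\eta_t}+\dfrac{(1-\eta_t)G_t(x_t)}{4K}$.

The number $\kappa_t(x)$ exists because $\int f_t\le1\le\int\max\{f_t,p_{\theta_t}\}$.

**Theorem 3.** *In the model (1), for every sequence of examples and every distribution $Q$ with $D_{\rm kl}(Q\|\pi_0)\le K$, Algorithm 1 satisfies*
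$$\sum_{t=1}^n-\log\hat p_t(y_t\mid x_t)\le\mathbb E_Q[L_n(\theta)]+(1+\beta)K,$$
$$\sup_{t,x}\tau_t(x)\le\frac C{(1+\beta)^2},\qquad \mathrm{Imp}_n\le CK\log\Big(1+\frac n{\beta K}\Big).$$

We prove Proposition 1 and Theorem 3 in Appendix B. The corresponding bound for the Aggregating Algorithm is $\mathbb E_Q[L_n]+K$, so the choice $\beta=1/K$ costs one nat.

To pass to regret, suppose that the loss of each observed example varies by at most $b$ over $\Theta$. Put
$$K_n=d\log(e+nb/d).$$
Let $\pi_0$ be uniform on $\Theta$, and let $Q$ be uniform on $(1-\epsilon)\theta^\star+\epsilon\Theta$, where $\epsilon=1/(e+nb/d)$. Then $D_{\rm kl}(Q\|\pi_0)\le K_n$, and convexity gives $\mathbb E_Q[L_n]\le L_n(\theta^\star)+d$. Taking $K=K_n$, with $\beta=1/K_n$ or $\beta=\sqrt{C/\rho}$, gives the following.

**Corollary 1.** *In every exponential family regression, Algorithm 1 can be tuned to achieve*
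$$\mathrm{Reg}_n\le K_n+d+1\qquad\text{and}\qquad\mathrm{Imp}_n\le CK_n\log(1+n).$$
*For any $\rho\in(0,1]$, it can instead be tuned to play in $\Gamma_\rho$, with $\mathrm{Reg}_n\le CK_n/\sqrt\rho$ and the same bound on $\mathrm{Imp}_n$.*

In particular, labels sampled from $\hat p_t$ and from the proper predictor $p_{\theta_t}$ can be coupled so that they differ in an expected $O(K_n\log n)$ rounds.

### 3.1 Examples with the logarithmic loss

**Example 3** (Generalized linear models). Let $\|\theta\|\le B$ and $\|x\|\le R$, and suppose that the observed outcomes have magnitude at most $y_{\max}$. We may take $b=2BR$ for logistic regression, $b=\frac12(BR+y_{\max})^2$ for Gaussian linear regression, and $b=e^{BR}+2BRy_{\max}$ for Poisson regression. In each case $b$ enters Corollary 1 only through its logarithm.

**Example 4** (Uniform smoothing). Suppose $|\mathcal Y|=m$, and regard predictions as probability mass functions. A play within $\rho$ of $p_{\theta_t}$ satisfies $\hat p_t\le p_{\theta_t}+\rho$. Hence the simpler forecast
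$$\frac{p_{\theta_t}(y\mid x)+\rho}{1+m\rho}$$
has regret at most $CK_n/\sqrt\rho+nm\rho$. When $K_n\le mn$, the choice $\rho=(K_n/(mn))^{2/3}$ gives
$$\mathrm{Reg}_n\le CK_n^{2/3}(mn)^{1/3}.$$
A single logistic predictor mixed with a fair coin therefore beats the $\sqrt n$ barrier for proper prediction, with only logarithmic dependence on $BR$. Case 3 of Theorem 1 shows that the exponent $1/3$ is optimal for such forecasts.

**Example 5** (The Bayesian mixture can stay far from the model). One might hope that the Aggregating Algorithm already has small total improperness. In Appendix C.1 we give a logistic problem with a one-dimensional parameter set and $K_n=O(\log n)$ in which the Bayesian mixture has $\mathbb E[\mathrm{Imp}_n]\ge(n-2)/20$, however the parameters $\theta_t$ are chosen. On the same problem Algorithm 1 has $\mathrm{Imp}_n=O(\log^2n)$.

### 3.2 The minimax risk of logistic regression

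Theorems 1 and 3, with two standard arguments given in Appendix C.2, determine the minimax risk jointly in $\rho$ and $\gamma$.

**Corollary 2.** *Consider logistic regression with $n\ge d\ge2$ and $BR\ge5\sqrt d\log n$. For $\rho\in[1/n,1]$ and $\gamma\in[0,1]$, let*
$$r_n=\frac dn+\min\Big\{\sqrt{\frac{\gamma d}n},\ \frac d{n\sqrt\rho}\Big\}.$$
*Then*
$$\frac{c\,r_n}{\log^{3/2}n}\le\mathfrak M_n(\Theta,\Gamma_\rho,\gamma)\le C\,r_n\log(n)\log(BRn).$$

Up to logarithms, a per-prediction budget in this range starts to help at $\rho\approx d/(\gamma n)$. Beyond that point the risk no longer depends on $\gamma$.

### 3.3 Arbitrary models

A general model need not contain a useful posterior mean. We instead draw $\theta_t$ from a tempered posterior and move a short distance from $p_{\theta_t}$ toward an aggregate. We assume only joint measurability, and that $\theta\mapsto p_\theta(y\mid x)$ is positive and bounded for each $(x,y)$.

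**Theorem 4.** *Let $\pi_0$ be any prior, $K\ge1$ and $\rho\in(0,1]$. There are randomized strategies playing in $\Gamma_\rho$ such that, for every fixed sequence and every $Q$ with $D_{\rm kl}(Q\|\pi_0)\le K$, the following hold.*

1. *For the log loss, the expected cumulative loss is at most $\mathbb E_Q[L_n]+2K/\rho$, and*
$$\mathbb E[\mathrm{Imp}_n]\le\sqrt{20nK\log(1+n/K)}.$$
2. *If $L$ is finite and nonnegative and $p\mapsto e^{-\alpha L(p,y)}$ is concave, the expected cumulative loss is at most $\mathbb E_Q[L_n]+2K/(\alpha\rho)$.*

The proof is in Appendix C.3. In Example 1 with $\Theta=\{\pm1\}^d$ we may take $K=d$. Theorems 2 and 4 then give $\mathfrak M_n\asymp d/(n\rho)$ for $\sqrt{d/(\gamma n)}\le\rho\le c$, with no logarithmic gap. In Example 2 we have $\alpha=1$, and Lipschitz continuity in $\theta^Tx$ lets us take $K=K_n$ with $b=2BR$.

## 4 Discussion

In exponential families, the gap between proper and improper prediction rests on very little probability mass. This gives a finite-sample, worst-case form to the interpretation in [18], although attaining it requires a different algorithm. It also separates exponential families from other models with convex losses, a distinction that unrestricted regret bounds do not detect.

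Some questions remain. The total improperness needed for logarithmic regret lies between $d$ and $d\log(n)\log(BRn)$, and we do not know the correct logarithmic factors. Our numerical constants are large. We have also not studied running time. Algorithm 1 requires integrals against log-concave measures, and it would be useful to know whether an optimization-based method can achieve the same tradeoff.

## A Proofs of the Lower Bounds

All our constructions use finitely many covariates. An estimator in $\Gamma_\rho$ can therefore be paired measurably with a parameter $\hat\theta$ such that $\tau\le\rho$ on those covariates. We begin with the testing step of Assouad's method.

**Lemma 1.** *Let $\delta\in(0,\frac12]$ and $\mu=1/(6n\delta^2)$. For $v\in\{\pm1\}^k$, let*
$$P_v=P_0+\mu\sum_{j=1}^k\Big(\frac{1+v_j\delta}2D_{j,+}+\frac{1-v_j\delta}2D_{j,-}\Big),$$
*where the $D_{j,\pm}$ are probability measures and $P_0$ is a nonnegative measure of mass $1-k\mu$. If $v$ is uniform, every guess of $v_j$ based on $n$ draws from $P_v$ is wrong with probability at least $1/4$.*

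*Proof.* Revealing the mixture component can only increase divergence. So if $v$ and $v'$ differ in one coordinate,
$$D_{\rm kl}(P_v\|P_{v'})\le\mu\delta\log\frac{1+\delta}{1-\delta}\le3\mu\delta^2.$$
Pinsker's inequality gives $\|P_v^n-P_{v'}^n\|_{\rm TV}\le\frac12$, and the claim follows. ∎

### A.1 Proof of Theorem 1

Set $\delta=8e^{-T}$ and $N=400T^3$. We take $T_0$ large enough for the comparisons below between powers of $T$ and $e^T$.

**One block.** Write $\theta=(a,s)\in\mathbb R^2$. For $v\in\{\pm1\}$, consider these weighted examples.

- Two *probes* $x=(-T,\pm1)$, with $y=1$ and weights $(1\pm v\delta)/2$.
- An *anchor* $x=(1,0)$ of weight $N$, at which $y=1$ with probability $m=\sigma(1)+T/N$.
- Two *walls* $x=(4T,\pm2T)$, with $y=1$ and weight $N$ each.

Let $F_v(q)$ be the weighted expected log loss of a predictor $q$, and write $F_v(a,s)=F_v(p_{(a,s)})$. Applying $\log(1+e^z)=z+\log(1+e^{-z})$ to the probes gives
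$$F_v(a,s)=N\big[\log(1+e^a)-\sigma(1)a\big]-v\delta s+\mathrm{rem},$$
where
$$\mathrm{rem}=\sum_\pm\frac{1\pm v\delta}2\log(1+e^{-Ta\pm s})+N\sum_\pm\log\big(1+e^{-2T(2a\pm s)}\big)\ge0.$$
The first term is minimized at $a=1$, with value $F_0=N\mathsf H(\sigma(1))\le N$, where $\mathsf H$ is the binary entropy. At $(a,s)=(1,v)$ we have $\mathrm{rem}\le e^{1-T}+2Ne^{-2T}\le\delta/2$.

Let $\mathcal C=\{|a-1|\le1/T,\ |s|\le2a\}$ and $F_v^\star=\min_{\mathcal C}F_v$. We have shown that
$$F_v^\star\le F_0-\delta/2,\qquad\text{and}\qquad F_v(a,s)\ge F_0\ \text{ whenever } vs\le0.\tag{3}$$

The next lemma extends this separation to improper predictors.

**Lemma 2.** *Let $q$ be any predictor and $(a,s)\in\mathbb R^2$. Let $\tau_1$ be the weighted sum of $\|q(\cdot\mid x)-p_{(a,s)}(\cdot\mid x)\|_{\rm TV}$ over the probes, and let $\tau_2$ be the same sum over the anchor and walls. Put $\Pi=300e^T\tau_1+50T\tau_2$. Then*
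$$F_v(q)+\Pi\ge F_v^\star+\tfrac\delta2\mathbf 1\{vs\le0\}.$$

*Proof.* First let $(a,s)\in\mathcal C$. The model gives each probe label probability at least $\sigma(-T-5)\ge e^{-T}/300$. It gives every label that occurs at the anchor or a wall probability at least $1/10$. Since $\log(q/p)\le|q-p|/p$, we obtain $F_v(q)+\Pi\ge F_v(a,s)$. Now apply (3).

Next let $(a,s)\notin\mathcal C$. By (3), it suffices to show $F_v(q)+\Pi\ge F_0$. If the distance at the anchor or a wall is at least $1/(50T)$, then $\Pi\ge N\ge F_0$. So assume that all three distances are smaller.

Let $q_0$ be the probability that $q$ assigns to $y=1$ at the anchor. Since $|\mathsf H'|\le2$ on $[\sigma(1),\sigma(2)]$, Pinsker's inequality shows that the anchor contributes at least
$$N\mathsf H(m)+2N(q_0-m)^2\ge F_0-2T+2N(q_0-m)^2.$$
All other contributions are nonnegative. There are two cases.

If $|a-1|>1/T$, then $|\sigma(a)-\sigma(1)|\ge1/(10T)$. Hence $|q_0-m|\ge1/(20T)$ and $2N(q_0-m)^2\ge2T$.

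If $|s|>2a$, the model gives one wall label probability less than $1/2$, so $q$ gives it at most $3/4$. That wall contributes at least $N\log(4/3)\ge2T$. ∎

**Assembling the blocks.** Place $k=\lfloor d/2\rfloor$ blocks on disjoint pairs of coordinates, with signs $v_1,\dots,v_k$. Multiply all weights by
$$\mu=\frac1{6n\delta^2}=\frac{e^{2T}}{384n}.$$
Put the remaining mass at $x=0$ with a uniform label, and call the resulting distribution $P_v$.

In cases 1 and 2, the blocks have total mass $k\mu(1+3N)\le2dT^3e^{2T}/n\le\gamma$. Thus $P_v$ is within $\gamma$ of the well-specified law supported on $x=0$. The covariates have norm at most $5T$, and the points of $\mathcal C^k$ have norm at most $2\sqrt d$. Because $BR\ge10T\sqrt d$, rescaling makes all of these feasible.

At $x=0$ no predictor improves on the model. By Lemma 1, $\mathbb P(v_j\hat s_j\le0)\ge1/4$. Lemma 2 therefore gives, on average over $v$,
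$$\mathbb E[\mathrm{Risk}^\Theta_{P_v}(\hat p)]\ge k\mu e^{-T}-\mu\sum_{j=1}^k\mathbb E[\Pi_j],\qquad\text{where } k\mu e^{-T}=\frac{ke^T}{384n}.\tag{4}$$

If $\tau\le\rho$ on all the blocks, then
$$\Pi_j\le(300e^T+150TN)\rho\le400e^T\rho.\tag{5}$$
For $\rho=e^{-2T}/800$, this removes at most half of the first term in (4). This proves case 1.

In general, $\mu\sum_j\mathbb E[\Pi_j]\le300e^T\,\mathbb E[\tau(X)]$. This proves case 2 when $c$ is small.

For case 3, add to each block the example $x=(4T,0)$, $y=1$, with weight $400e^T$. The blocks now have total mass at most $de^{3T}/n\le\gamma$. On $\mathcal C$, the new example raises the block loss by at most $400e^{4-3T}\le e^{-T}/2$. It raises the block loss of $\hat p$ by at least $400e^T\hat\epsilon/2$, because $\hat p\le1-\hat\epsilon/2$. Since $\tau\le\hat\epsilon/2$, this covers $\Pi_j$ by (5). The expected excess risk is again at least $k\mu e^{-T}/2$. ∎

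### A.2 Proof of Theorem 2

Consider one coordinate, with parameter $t$ and a scalar covariate. In Example 1, $t$ ranges over $[-1,1]$ or $\{\pm1\}$. In Example 2, it ranges over $\mathbb R$. We first find distributions $D_\pm$ whose risks $\ell_\pm(t)$ satisfy the following condition:

> (T) The function $\ell_++\ell_-$ has two global minimizers at which $\ell_+-\ell_-$ takes different values.

In Example 1, let $D_\pm$ be the point mass at $(x,y)=(1,\pm1)$. Then $\ell_\pm(t)=\log4\mp t$, so (T) holds.

In Example 2, consider two distributions. The first has $x=1$ and $\mathbb P(y=1)=\sigma(1)$. The second has $x=\Lambda$ and a uniform label. Up to additive constants and a factor $\frac12$, their risks are
$$g_1(t)=(\sigma(t)-\sigma(1))^2,\qquad g_2(t)=\big(\sigma(\Lambda t)-\tfrac12\big)^2.$$
Every mixture $wg_1+(1-w)g_2$ has all its minimizers in $[0,1]$. For a large enough constant $\Lambda$, the point $t_0=\Lambda^{-1/2}$ satisfies $g_i(t_0)>\frac12(g_i(0)+g_i(1))$ for both $i$. Hence $t_0$ minimizes no mixture.

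The set of $w\in[0,1]$ with a minimizer in $[0,t_0]$ and the set with a minimizer in $[t_0,1]$ are closed and nonempty, and together they cover $[0,1]$. They therefore share a point $w$. It lies in $(0,1)$, because $g_1$ and $g_2$ have unique minimizers. At this $w$ there are two distinct minimizers, and $g_1-g_2$ is strictly decreasing on $[0,1]$. So (T) holds when $D_\pm$ is the mixture with weight $w\pm\min\{w,1-w\}$ on the first distribution.

In either example, let $\Delta>0$ be the difference between the values of $(\ell_+-\ell_-)/2$ at the two minimizers. Let $\mathcal E_v(t)\ge0$ be the excess risk under $\frac{1+v\delta}2D_++\frac{1-v\delta}2D_-$. Using the two minimizers as comparators gives
$$\mathcal E_{+1}(t)+\mathcal E_{-1}(t)\ge\delta\Delta\qquad\text{for all }t.$$

Put one copy of this problem on each of the $d$ coordinates, as in Lemma 1. Place the remaining mass at $x=0$, with labels drawn from the model. The coordinatewise minimizers are jointly feasible, in Example 2 because $BR\ge\Lambda\sqrt d$. If $d\mu\le\gamma$, then $P_v\in\mathcal P_\gamma$.

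Apply Lemma 1 to the guess $\arg\min_v\mathcal E_v(\hat\theta_j)$. It shows that $p_{\hat\theta}$ has average excess risk at least $d\mu\delta\Delta/8$. Both losses are proper scoring rules, so $\hat p$ gains nothing over the model at $x=0$. Elsewhere it gains at most $11\tau(x)$: in Example 1 the model probabilities are at least $1/(4e)$, and in Example 2 the loss is 1-Lipschitz. On average over $v$, therefore,
$$\mathbb E[\mathrm{Risk}^\Theta_{P_v}(\hat p)]\ge\frac{d\mu\delta\Delta}8-11\,\mathbb E[\tau(X)\mathbf 1\{X\ne0\}].$$

Let $\delta_0=\sqrt{d/(6\gamma n)}\le\frac12$. The choice $\delta=\delta_0$ gives $d\mu=\gamma$ and proves the second claim. For the first, the last expectation is at most $d\mu\rho$. Take $\delta=\max\{\delta_0,176\rho/\Delta\}$, which is at most $\frac12$ for $\rho\le c$. The lower bound becomes $d\Delta/(96n\delta)$. ∎

## B Proof of Theorem 3

We first prove a moment inequality for scalar random variables. We then deduce Proposition 1 and sum over rounds. Write $\|Z\|_\eta=(\mathbb E Z^\eta)^{1/\eta}$.

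We use two classical facts. Linear images of log-concave distributions are log-concave, and so are their survival functions [9]. A nondegenerate, centered, log-concave variable $U$ satisfies $\mathbb P(U<0)\ge1/e$ [8, 17].

### B.1 A moment inequality

**Lemma 3.** *There is a numerical constant $C_1\ge1$ with the following property. Let $U$ be centered and log-concave, and let $S\le U$. For all $\eta\in(0,1]$ and $\delta\in[0,1]$,*
$$\|e^S\|_\eta\le1+\delta+C_1\eta\min\{1,\eta/\delta\}\ \mathbb E\big[(e^{S/2}-1)_+^2\big],$$
*where $\eta/0=\infty$.*

*Proof.* We may assume $a:=\mathbb ES_+>0$, so that $U$ is nondegenerate. The function $F(t)=\mathbb P(-U>t)$ is log-concave, so $F(0)F(s+t)\le F(s)F(t)$ for $s,t\ge0$. Integrating over $s$ and $t$, and using $F(0)\ge1/e$, gives
$$\mathbb EU_-^2\le2e(\mathbb EU_-)^2\le6(\mathbb EU_-)^2.$$

*Step 1: cancel the first-order term.* We have $a\le\mathbb EU_+=\mathbb EU_-$. Hence $V=aU_-/\mathbb EU_-$ satisfies $V\le U_-$, $\mathbb EV=a$ and $\mathbb EV^2\le6a^2$. Where $V>0$ we have $S\le-V$. Therefore, everywhere,
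$$e^{\eta S}\le e^{\eta S_+}-(1-e^{-\eta V}).$$
The function $\zeta(v)=(1-e^{-\eta v})/v$ is convex and decreasing. Apply Jensen's inequality under the measure with density $V/a$, and then once more to the concave function $1-e^{-6\eta z}$:
$$\mathbb E[1-e^{-\eta V}]=\mathbb E[V\zeta(V)]\ge a\,\zeta(6a)=\frac{1-e^{-6\eta a}}6\ge\mathbb E\Big[\frac{1-e^{-6\eta S_+}}6\Big].$$
Thus
$$\mathbb Ee^{\eta S}\le1+\mathbb E\chi(\eta S_+),\qquad\text{where }\ \chi(z)=e^z-1-\frac{1-e^{-6z}}6\ge0.$$

*Step 2: reduce to a pointwise bound.* We have $\mathbb P(S>0)\le1-1/e\le2/3$. So there is a variable $\tilde S\ge0$ whose law on $(0,\infty)$ is $3/2$ times that of $S$, with its remaining mass at zero. Since $\chi(0)=0$, Jensen's inequality gives
$$\|e^S\|_\eta\le\Big(\mathbb E\big[1+\tfrac23\chi(\eta\tilde S)\big]\Big)^{1/\eta}\le\mathbb E\Psi(\tilde S),\qquad\Psi(u)=\big(1+\tfrac23\chi(\eta u)\big)^{1/\eta}.$$
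Let $\omega(u)=(e^{u/2}-1)^2$. Because $\mathbb E\omega(\tilde S)=\frac32\mathbb E\omega(S_+)$, it suffices to prove that
$$\Psi(u)\le1+\delta+C\eta\min\{1,\eta/\delta\}\,\omega(u)\qquad\text{for all }u\ge0.\tag{6}$$

*Step 3: the case $u\le\eta^{-1/2}$.* For $z\in[0,1]$ we have $\chi(z)\le4z^2$. Since $\eta u^2\le1$,
$$\Psi(u)\le e^{3\eta u^2}\le1+20\eta u^2.$$
Also $\omega(u)\ge\max\{u^2/4,u^4/64\}$. This yields both
$$20\eta u^2\le80\eta\,\omega(u)\qquad\text{and, for }\delta>0,\qquad20\eta u^2\le\delta+\frac{100\eta^2u^4}\delta\le\delta+\frac{6400\eta^2}\delta\,\omega(u).$$
Together these give (6).

*Step 4: the case $u>\eta^{-1/2}$.* Now $z=\eta u>\sqrt\eta$, so $1-e^{-z}\ge\sqrt\eta/2$. Using $\chi(z)\le e^z-1$,
$$1+\tfrac23\chi(z)\le e^z\big(1-\tfrac13(1-e^{-z})\big)\le e^{z-\sqrt\eta/6}.$$
Hence $\Psi(u)\le e^ue^{-1/(6\sqrt\eta)}\le C\eta^2e^u$. As $u\ge1$, we have $e^u\le7\omega(u)$. Finally $\eta^2\le\eta\min\{1,\eta/\delta\}$, which gives (6). ∎

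### B.2 Proof of Proposition 1

**Total mass.** If $\eta\le\frac12$, then $M_\eta\le M_{1/2}$, so $\int M_\eta\,d\nu\le1-G$. If $\eta\ge\frac12$, Hölder's inequality in $\theta$ gives
$$M_\eta\le M_{1/2}^{(1-\eta)/\eta}M_1^{(2\eta-1)/\eta}.$$
Hölder's inequality in $y$ then gives $\int M_\eta\,d\nu\le(1-G)^{(1-\eta)/\eta}$. In both cases $\int M_\eta\,d\nu\le e^{-(1-\eta)G}$, so $\int f\,d\nu\le1$.

**Using the exponential family.** Write $p=p_{\bar\theta}$. Fix $y$, draw $\theta\sim\pi$,' and let $S=\log(p_\theta(y)/p(y))$. By (1),
$$S=U-D_{\rm kl}(p\|p_\theta),\qquad U=(\theta-\bar\theta)^T\big(\phi(y)-\nabla A(\bar\theta)\big).$$
The variable $U$ is centered and log-concave, and the divergence does not depend on $y$. Let
$$h=\int(\sqrt{p_\theta}-\sqrt p)^2d\nu\in[0,2],\qquad\bar h=\mathbb E_\pi h.$$
Then $\bar h\ge G$. Since $h\le D_{\rm kl}(p\|p_\theta)$, we also have $S\le S+h\le U$.

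Define $w(y)=\mathbb E[(e^{S/2}-1)_+^2]$, and let $S'$ be an independent copy of $S$. As $\mathbb P(S'\le0)\ge1/e$,
$$\mathrm{Var}(e^{S/2})=\mathbb E\big[(e^{S/2}-e^{S'/2})_+^2\big]\ge w(y)/e.$$
Multiplying by $p(y)$ and integrating gives
$$\int pw\,d\nu\le eG.\tag{7}$$

**Small learning rates.** Let $\eta\le\eta_0:=1/(64C_1)$. Since $2\eta h\le1$, we have $e^{-2\eta h}\le1-\eta h$, and hence $\|e^{-h}\|_{2\eta}\le e^{-\bar h/2}$. By Cauchy–Schwarz,
$$\frac{M_\eta(y)}{p(y)}=\|e^S\|_\eta\le\|e^{-h}\|_{2\eta}\,\|e^{S+h}\|_{2\eta}\le e^{-\bar h/2}\|e^{S+h}\|_{2\eta}.$$
For $h\in[0,2]$ we have $(e^{(S+h)/2}-1)_+\le e\,(e^{S/2}-1)_++h$. It follows that
$$\mathbb E\big[(e^{(S+h)/2}-1)_+^2\big]\le15w(y)+4\bar h.$$

Apply Lemma 3 to $S+h$, with $2\eta$ in place of $\eta$ and with $\delta=\bar h/8$. Put $\xi=2C_1\eta\min\{1,16\eta/\bar h\}$, and note that $\xi\le1/32$. We obtain
$$\|e^{S+h}\|_{2\eta}\le1+\bar h/8+\xi\,(15w(y)+4\bar h)\le1+\bar h/4+15\xi w(y).$$
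Because $G\le\bar h$,
$$\frac{f(y)}{p(y)}\le e^{-\bar h/4}\big(1+\bar h/4+15\xi w(y)\big)\le1+15\xi w(y).$$
The number $\xi$ does not depend on $y$. So (7), together with $G\le\bar h$, gives
$$\int(f-p)_+\,d\nu\le15e\,\xi G\le30eC_1\eta\min\{G,16\eta\}.$$

**Large learning rates.** Let $\eta>\eta_0$. Lemma 3 with $\delta=0$ gives $f/p\le e^{G/4}(1+C_1w)$. By (7) and $G\le1$, we have $\int(f-p)_+\,d\nu\le CG$. This suffices, because $\eta\min\{G,\eta\}\ge\eta_0^2G$. ∎

### B.3 Summing over rounds

We use the standard bound for exponential weights with decreasing rates (cf. [3]). It holds for any model and loss for which the expressions are finite.

**Lemma 4.** *Let $\eta_1\ge\dots\ge\eta_n>0$ and $d\pi_t\propto e^{-\eta_tL_{t-1}}d\pi_0$. Define $m_t=-\eta_t^{-1}\log\mathbb E_{\pi_t}[e^{-\eta_t(L_t-L_{t-1})}]$. For every $Q$,*
$$\sum_{t=1}^nm_t\le\mathbb E_Q[L_n]+\frac{D_{\rm kl}(Q\|\pi_0)}{\eta_n}.$$

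*Proof.* The function $\Phi_t(\eta)=-\eta^{-1}\log\mathbb E_{\pi_0}[e^{-\eta L_t}]$ is nonincreasing in $\eta$, and $m_t=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. The sum is therefore at most $\Phi_n(\eta_n)$. The Gibbs variational inequality completes the proof. ∎

We now prove Theorem 3. The losses are convex in $\theta$, so each $\pi_t$ is log-concave and Proposition 1 applies. Write $G_t=G_t(x_t)$. Since $\hat p_t\ge f_t$,
$$-\log\hat p_t(y_t\mid x_t)\le m_t-\frac{(1-\eta_t)G_t}4=m_t-K\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big).$$
Summing and applying Lemma 4 bounds the cumulative loss by $\mathbb E_Q[L_n]+K/\eta_1$, which is the first claim.

By construction, $(\hat p_t-p_{\theta_t})_+=(f_t-p_{\theta_t})_+$. Proposition 1 therefore gives
$$\tau_t(x)\le C\eta_t\min\{G_t(x),\eta_t\}\le C\eta_1^2,$$
which is the second claim.

For the third, let $\beta_t=1/\eta_t-1$. The update rule says that
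$$\frac{\beta_{t+1}}{\beta_t}=1+\frac{\eta_tG_t}{4K}\le\frac54.$$
Hence $\eta_tG_t\le5K\log(\beta_{t+1}/\beta_t)$. Since $\beta_1=\beta$ and $\beta_{n+1}\le\beta+n/K$,
$$\mathrm{Imp}_n\le C\sum_{t=1}^n\eta_tG_t\le5CK\log\Big(1+\frac n{\beta K}\Big).\qquad∎$$

## C Technical Appendices

### C.1 Details of Example 5

Let $\Lambda$ be a large constant. Use the logistic model with the uniform prior on $\Theta=\{(1,s):0\le s\le2n+2\Lambda\}$. The first example is $x_1=(0,1)$, $y_1=-1$. For $t\ge2$, let $x_t=\Lambda(-c_t,1)$ and $y_t=1$. Here $c_2=\Lambda$, and the later increments $\xi_t=c_t-c_{t-1}$ are independent and uniform on $\{1,2\}$. Each loss varies by $O(n)$ over $\Theta$, so $K_n=O(\log n)$.

For $t\ge3$, the Bayesian posterior of $u=s-c_{t-1}$ is supported on an interval containing $[0,\Lambda]$. On that interval it has the unnormalized density
$$e^{c_{t-1}}\sigma(-c_{t-1}-u)\prod_{i=2}^{t-1}\sigma\big(\Lambda(u+c_{t-1}-c_i)\big).$$
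This is at most $e^{-u}\sigma(\Lambda u)$. On $[0,\Lambda]$ it is at least $e^{-u}\sigma(\Lambda)\prod_{j\ge0}\sigma(\Lambda(u+j))$. Both bounds converge in $L^1$ to $e^{-u}\mathbf 1\{u>0\}$ as $\Lambda\to\infty$. Hence the mixture's probability of $y_t=1$ tends to $e^{-\xi_t}$, uniformly in $n$, $t$ and the past.

For any $s$ chosen before $x_t$, at least one value of $\xi_t$ gives $|s-c_t|\ge\frac12$. For that value, the proper forecast is within $e^{-\Lambda/2}$ of $0$ or $1$. The conditional expectation of $\tau_t(x_t)$ is therefore at least $\frac12e^{-2}-o(1)$. This exceeds $1/20$ for large $\Lambda$. ∎

### C.2 Proof of Corollary 2

**Lower bound.** We first show that $\mathfrak M_n\ge d/(48n)$. Rescale so that $R=1$. Apply Lemma 1 with $k=d$, $\mu=1/d$ and $\delta^2=d/(6n)$, taking $D_{j,\pm}$ to be the point mass at $(e_j,\pm1)$. Each $P_v$ is well specified, with a parameter of norm at most $3\delta\sqrt d\le B$.

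Guess $v_j$ according to the side of $\frac12$ on which $\hat p(1\mid e_j)$ lies. By Pinsker's inequality, a wrong guess costs at least $\delta^2/2$ at $e_j$. The expected excess risk is thus at least $\delta^2/8=d/(48n)$.

This settles $\gamma=0$. For $\gamma>0$, define $T$ by
$$e^{2T}=\min\Big\{\frac1{800\rho},\ \frac{\gamma n}{2d\log^3n}\Big\}.$$
Then $T\le\frac12\log n$. If $T\ge T_0$, case 1 of Theorem 1 applies. Otherwise $de^T/n\le Cd/n$. In both cases $\mathfrak M_n\ge cd(1+e^T)/n$, which gives the stated bound.

**Upper bound.** Corollary 1 gives $\mathfrak M_n\le Cd\log(BRn)/(n\sqrt\rho)$. It remains to obtain the bound that depends on $\gamma$.

Let $q_\theta=(1-\frac1n)p_\theta+\frac1{2n}$, which belongs to $\Gamma_{1/n}$. Let $\Theta'\subset\Theta$ be a $1/(Rn)$-net with $\log|\Theta'|\le J:=d\log(1+2BRn)$. Let $\hat\theta$ minimize the empirical log loss of $q_\theta$ over $\Theta'$, and let $\theta'$ minimize the population loss over $\Theta'$. Since $\log q_\theta$ is 1-Lipschitz in $\theta^Tx$, we have $\mathrm{Risk}^\Theta_P(q_{\theta'})\le3/n$.

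Let $P$ be within $\gamma$ of a well-specified law $P_{\theta_0}$. Put $Z_\theta=\log(q_{\theta_0}/q_\theta)(Y\mid X)$, so that $|Z_\theta|\le b_n:=\log(2n)$. We have $\mathbb E_{P_{\theta_0}}[e^{-Z_\theta}]\le1+2/n$. We also have $z^2\le(2+b_n)(e^{-z}-1+z)$ for $z\le b_n$. Combining these facts and changing measure to $P$ gives
$$\mathbb E_P[Z_\theta^2]\le(2+b_n)\big(\mathbb E_P[Z_\theta]+2\gamma b_n+2/n\big)+\gamma b_n^2.$$

Let $\mathcal E=\mathbb E_P[Z_{\hat\theta}-Z_{\theta'}]\ge0$. Because $\mathbb E_P[Z_{\theta'}]\le1/n$, the second moments of $Z_{\hat\theta}$ and $Z_{\theta'}$ are at most $Cb_n(\mathcal E+\gamma b_n+1/n)$. Note that $J\ge\log n$. Bernstein's inequality [2] and a union bound over $\Theta'$ show that, with probability at least $1-1/n$,
$$\mathcal E\le C\sqrt{\frac{b_nJ(\mathcal E+\gamma b_n)}n}+\frac{Cb_nJ}n.$$
We always have $\mathcal E\le b_n$. Solving for $\mathcal E$ and taking expectations gives
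$$\mathfrak M_n\le Cb_n\Big(\frac Jn+\sqrt{\frac{\gamma J}n}\Big).$$
The smaller of our two upper bounds is at most $Cr_n\log(n)\log(BRn)$. ∎

### C.3 Proof of Theorem 4

**Lemma 5.** *If $Z>0$, $\mathbb E\sqrt Z=1$ and $\lambda\in(0,1]$, then $\mathbb E\log((1-\lambda)Z+\lambda)\ge\log\|Z\|_{\lambda/2}$.*

*Proof.* We claim that for all $z>0$,
$$\log\big((1-\lambda)z^2+\lambda\big)\ge\frac2\lambda(z^\lambda-1)-2\lambda(z-1).$$
Both sides vanish at $z=1$. Let $k(z)=(1-\lambda)z/((1-\lambda)z+\lambda)$, a nondecreasing function. Applying $\frac z2\frac d{dz}$ to the two sides gives $k(z^2)$ and $z^\lambda-\lambda z$.

For $z\ge1$, we have $z^\lambda-\lambda z\le1-\lambda\le k(z^2)$. For $z\le1$, the inequalities $z^{1-\lambda}\le(1-\lambda)z+\lambda\le1$ give $z^\lambda-\lambda z\ge k(z)\ge k(z^2)$. This proves the claim. Now set $z=\sqrt Z$, take expectations, and use $u-1\ge\log u$. ∎

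**Log loss.** Define $\lambda_1=\rho$ and $\lambda_{t+1}^{-2}=\lambda_t^{-2}+G_t(x_t)/(10K)$. Let $\pi_t$ be the tempered posterior at rate $\eta_t=\lambda_t/2$, and compute $M_{1/2}$ and $G_t$ from $\pi_t$ as in (2). Draw $\theta_t\sim\pi_t$ and play
$$\hat p_t=(1-\lambda_t)p_{\theta_t}+\lambda_t\bar p_t,\qquad\bar p_t=\frac{M_{1/2}}{1-G_t}.$$
This prediction belongs to $\Gamma_\rho$. For a fixed sequence, $\pi_t$, $\lambda_t$ and $G_t=G_t(x_t)$ are deterministic.

Let $Z=p_{\theta_t}/M_{1/2}$, evaluated at $(x_t,y_t)$. Then $\mathbb E\sqrt Z=1$ and
$$\hat p_t/M_{1/2}\ge(1-\lambda_t)Z+\lambda_t+\lambda_tG_t.$$
By Markov's inequality, $\mathbb P(Z\le4)\ge\frac12$. On that event, the last summand increases the logarithm by at least $\log(1+\lambda_tG_t/4)\ge\lambda_tG_t/5$. Lemma 5 therefore gives
$$\mathbb E[-\log\hat p_t(y_t\mid x_t)]\le m_t-\frac{\lambda_tG_t}{10}\le m_t-2K\Big(\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\Big),$$
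where the second step uses concavity of the square root. Summing and applying Lemma 4 proves the loss bound.

For the improperness, recall that $\|p-q\|_{\rm TV}^2\le1-(\int\sqrt{pq}\,d\nu)^2$. Since $\mathbb E\int\sqrt{p_{\theta_t}\bar p_t}\,d\nu=\sqrt{1-G_t}$, Jensen's inequality gives $\mathbb E[\tau_t(x_t)^2]\le\lambda_t^2G_t$. The update rule gives $\lambda_t^2G_t\le20K\log(\lambda_t^2/\lambda_{t+1}^2)$. Hence
$$\sum_{t=1}^n\mathbb E[\tau_t(x_t)^2]\le20K\log(1+n/K),$$
and Cauchy–Schwarz completes part 1.

**Exp-concave losses.** Let $\pi_t$ be the exponential weights distribution at the constant rate $\alpha\rho/2$. Draw $\theta_t\sim\pi_t$ and play $(1-\rho)p_{\theta_t}+\rho\,\mathbb E_{\pi_t}[p_\theta]$. Write $W_\theta=e^{-\alpha L(p_\theta(\cdot\mid x_t),y_t)}$. Concavity gives
$$e^{-\alpha L(\hat p_t(\cdot\mid x_t),y_t)}\ge(1-\rho)W_{\theta_t}+\rho\,\mathbb E_{\pi_t}[W_\theta]\ge(1-\rho)W_{\theta_t}+\rho\,\|W_\theta\|_{1/2}.$$
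Apply Lemma 5 with $Z=W_{\theta_t}/\|W_\theta\|_{1/2}$ and $\lambda=\rho$. It shows that the expected loss in round $t$ is at most $m_t$. Lemma 4 then gives part 2. ∎
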